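\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\eop}{\hspace*{\fill}\ensuremath{\Box}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}_0}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\heps}{\widehat{\varepsilon}}
\newcommand{\hf}{\widehat{f}_n}
\newcommand{\av}{\operatorname{av}}
\newcommand{\ent}{\operatorname{ent}}

\begin{document}

\begin{center}
{\Large\bf Large deviations of the kernel density estimator\\ based on nonparametric regression residuals}

\medskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
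\end{center}

\vskip0.3cm\noindent
Suppose that $n$ independent observations follow the model
$$
Y_i=m(X_i)+\eps_i,\qquad i=1,\ldots,n,
$$
where $X_i\in\R^d$, the function $m$ is unknown, and the centered errors $\eps_i$ have density $f$ and are independent of the covariates. Samb (2010, 2012) estimates $f$ by a kernel estimator $\hf$ computed from leave-one-out Nadaraya--Watson residuals. By means of conditional variance bounds, he gives conditions under which $\hf$ is typically as accurate as the oracle estimator, which uses the true errors. We ask whether a \emph{large} error is also as unlikely for $\hf$ as it is for the oracle.

We compute the exponential rate of the probability that $\|\hf-f\|_1>r$, given the covariates. When the errors have an exponential moment, this rate equals the oracle rate for every $r$ if and only if the errors are Gaussian and the Fourier transform of the regression kernel takes its values in $[0,2]$. The triangular kernel has this property. For the Epanechnikov kernel and Gaussian errors, the two rates agree up to a critical level $r_c$ and differ beyond it. When the errors have polynomial tails, even the speed $n$ is lost, and we find the new speed and constant.

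Earlier comparisons with the oracle concern typical behaviour. See Efromovich (2005) for the mean integrated squared error, Devroye, Felber, Kohler and Krzy\.zak (2012) for $L_1$ consistency, and Gy\"orfi and Walk (2013) for rates of convergence. In the first-order expansion of the residual distribution function by M\"uller, Schick and Wefelmeyer (2009), the regression kernel does not appear. Large deviations in $L_1$ are known for directly observed data, from Louani (2000) in the independent case and Lei (2006) for reversible Markov processes. Mokkadem, Pelletier and Thiam (2008) treat the Nadaraya--Watson estimator itself. We know of no earlier large deviation principle for nonparametric residuals.

Our coarse graining is borrowed from the theory of long-range interactions (Lebowitz and Penrose, 1966; Gates and Penrose, 1969), where periodic optimizers are also familiar (Eisele and Ellis, 1983). It is not sufficient here, because $\hf$ resolves the residuals on a scale that may be almost as small as $1/n$. We pass to that scale by a change of variables whose Jacobian is controlled through the zero diagonal of the leave-one-out smoother.

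\section{Construction of the estimator and of the rate functions}

Let $\cX$ be an inner subset of the support of $X$. Put $\cI=\{i:X_i\in\cX\}$ and $n_0=|\cI|$. Given kernels $K_0,K_1$ and bandwidths $b_0,b_1$, set
$$
W_{ij}=\frac{K_0((X_j-X_i)/b_0)}{\sum_{j'\ne i}K_0((X_{j'}-X_i)/b_0)},\qquad i\in\cI,\ j\ne i,
$$
and let the other entries of the $n\times n$ matrix $W$ be zero. The residuals and the estimator are
$$
\heps_i=Y_i-\sum_jW_{ij}Y_j,\qquad
\hf(e)=\frac1{n_0b_1}\sum_{i\in\cI}K_1\Big(\frac{\heps_i-e}{b_1}\Big).
$$
With $\beps=(\eps_1,\ldots,\eps_n)$ we have, for $i\in\cI$,
$$
\heps_i=\eps_i-\Delta_i,\qquad \Delta_i=(W\beps)_i+\beta_{in},\qquad
\beta_{in}=\sum_jW_{ij}\big(m(X_j)-m(X_i)\big).
$$

We identify densities with measures and write $H(\cdot|\cdot)$ for relative entropy. A \emph{field} is a jointly measurable, strictly stationary family $\nu=(\nu_x)_{x\in\R^d}$ of random probability densities on $\R$ whose \emph{cost}
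$$
\cH(\nu)=\E H(\nu_0|f)
$$
is finite. Fields will be used only when $f$ has an exponential moment. Then $\E\int|y|\nu_0(y)dy<\infty$ by the entropy inequality, and we define
$$
u(x)=\int y\,\nu_x(y)\,dy,\qquad v=K_0*u,\qquad \mu_\nu(z)=\E\,\nu_0\big(z+v(0)\big).
$$
One may think of $\nu_x$ as the law that the errors appear to follow near the point $b_0x$. Then $v(x)$ is the resulting error of the regression fit, and $\mu_\nu$ is the law of the residuals. Fields need not be ergodic, so they can be mixed, and the set of pairs $(\mu_\nu,\cH(\nu))$ is convex. The \emph{trivial} field $\nu_x\equiv f$ gives the pair $(f,0)$.

For a probability measure $\mu$ and for $0<r<2$, define
\begin{align*}
I(\mu)&=\inf\Big\{\liminf_j\cH(\nu^j):\ \mu_{\nu^j}\to\mu\text{ weakly}\Big\},\\
J(r)&=\inf\big\{\cH(\nu):\ \|\mu_\nu-f\|_1>r\big\}.
\end{align*}
Both functions depend only on $f$ and $K_0$. The $L_1$ rate of the oracle estimator (Louani, 2000) depends on neither. It is
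$$
J_0(r)=\min\Big\{p\ln\frac pa+(1-p)\ln\frac{1-p}{1-a}:\ 0<a<p\le1,\ p-a=\frac r2\Big\},\qquad J_0(0)=0.
$$
Finally, let $\widehat K_0(\omega)=\int\cos(\omega\cdot z)K_0(z)dz$ and
$$
\rho=\sup_\omega|1-\widehat K_0(\omega)|,\qquad \kappa=1-\rho^{-2}.
$$
Since $\widehat K_0$ vanishes at infinity, $\rho\ge1$. Thus $0\le\kappa<1$, and $\kappa=0$ exactly when $0\le\widehat K_0\le2$. For $t>0$ we also put
$$
l_-(t)=\frac t{e^t-1},\qquad l_+(t)=\frac{te^t}{e^t-1},\qquad s_0(t)=\frac{(1-l_-(t))(l_+(t)-1)}t.
$$

\section{Assumptions}

\noindent$\bf(A_1)$ {\it The Borel set $\cX$ is bounded, with nonempty interior and Lebesgue-null boundary. On a neighbourhood of its closure, $m$ is continuous and $X$ has a continuous positive density $g$.}

\medskip\noindent$\bf(A_2)$ {\it The errors are i.i.d., centered and independent of the covariates. Their density $f$ is continuous almost everywhere.}

\medskip\noindent$\bf(A_3)$ {\it The kernel $K_0$ is even and continuous, vanishes outside $[-1/2,1/2]^d$, and has integral $1$.}

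\medskip\noindent$\bf(A_4)$ {\it The kernel $K_1$ is an even, Lipschitz, compactly supported probability density.}

\medskip\noindent$\bf(A_5)$ {\it The bandwidths tend to $0$, with $nb_0^d/\ln n\to\infty$ and $nb_1\to\infty$.}

\medskip\noindent These five assumptions are in force throughout. They are combined with one of two tail conditions.

\medskip\noindent$\bf(A_6)$ {\it $\E\exp(t_0|\eps_1|)<\infty$ for some $t_0>0$.}

\medskip\noindent$\bf(A_7)$ {\it For some $\alpha>1$, $\ln\PP(|\eps_1|>y)\sim-\alpha\ln y$ as $y\to\infty$. Moreover $K_0>0$ on $(-1/2,1/2)^d$.}

\medskip\noindent As in Samb (2012), $\PP_n$ and $\E_n$ are conditional on $X_1,\ldots,X_n$. All limit statements hold for almost every sequence of covariates. Large deviations of the design itself are not considered.

\section{Main results}

\begin{prop}\label{LDP}
Under $(A_6)$, the function $I$ is convex with weakly compact level sets. For every Borel set $\mathcal A$ of probability measures on $\R$,
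$$
-\inf_{\mathcal A^\circ}I\le\liminf_n\frac1{n_0}\ln\PP_n(\hf\in\mathcal A)
\le\limsup_n\frac1{n_0}\ln\PP_n(\hf\in\mathcal A)\le-\inf_{\overline{\mathcal A}}I,
$$
where interior and closure refer to the weak topology.
\end{prop}

The $L_1$ distance is not weakly continuous, so the next result does not follow by contraction.

\begin{prop}\label{Lone}
Under $(A_6)$, for every $r\in(0,2)$, we have $0<J(r)<\infty$ and
$$
\lim_n\frac1{n_0}\ln\PP_n\big(\|\hf-f\|_1>r\big)=-J(r).
$$
\end{prop}

\begin{prop}\label{Gauss}
Let $f=\phi$ be the standard normal density.
\begin{itemize}
\item[(i)] $I(\mu)=\infty$ unless $\mu$ is centered. For centered $\mu$,
$$
(1-\kappa)H(\mu|\phi)\le I(\mu)\le H(\mu|\phi).
$$
\item[(ii)] Let $\kappa>0$, and let $\mu$ be centered with $H(\mu|\phi)<\infty$. If $\int e^{\lambda z}\mu(dz)\le e^{\lambda^2/(2\kappa)}$ for all $\lambda$, then $I(\mu)=H(\mu|\phi)$. If the variance of $\mu$ exceeds $1/\kappa$, then $I(\mu)<H(\mu|\phi)$.
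\item[(iii)] For $\tau>0$,
$$
I\big(N(0,\tau^2)\big)=
\begin{cases}
\frac12\big(\tau^2-1-\ln\tau^2\big),&\kappa\tau^2\le1,\\[3pt]
\frac12\big((1-\kappa)\tau^2+\ln\kappa\big),&\kappa\tau^2>1.
\end{cases}
$$
\end{itemize}
\end{prop}

So with Gaussian errors, the residuals have Sanov's rate function on centered laws if and only if $\kappa=0$. On the second branch in (iii), the cost is attained by a field in which the error of the regression fit is a plane wave. Affine branches of this kind are known for Gaussian quadratic forms (Bercu, Gamboa and Rouault, 1997; Bryc and Dembo, 1997).

\begin{prop}\label{Oracle}
Under $(A_6)$, the function $J_0-J$ is continuous, nonnegative and nondecreasing on $(0,2)$. Hence there is $r_c\in[0,2]$ such that $J(r)=J_0(r)$ for $r\le r_c$ and $J(r)<J_0(r)$ for $r>r_c$. Moreover:
\begin{itemize}
\item[(i)] if $f$ is not Gaussian, then $r_c=0$;
\item[(ii)] if $f$ is Gaussian and $\kappa=0$, then $r_c=2$;
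\item[(iii)] if $f$ is Gaussian and $\kappa>0$, then $0<2s_0(\ln(1/\kappa))\le r_c<2$.
\end{itemize}
\end{prop}

Products of triangular kernels have $\kappa=0$. Products of Epanechnikov kernels have $\rho\approx1.086$ in every dimension, which gives $1/\kappa\approx6.56$ and $0.85<r_c<2$ for Gaussian errors.

\begin{prop}\label{Heavy}
Let $V(p)$ be the infimum of the Lebesgue measures of the Borel sets $A$ with $\PP(X\in A\,|\,X\in\cX)\ge p$. Under $(A_7)$, for every $r\in(0,2)$,
$$
\lim_n\frac{b_0^d}{\ln(nb_0^d)}\ln\PP_n\big(\|\hf-f\|_1>r\big)=-(\alpha-1)V(r/2).
$$
\end{prop}

The sixth moment condition of Samb (2012) allows such tails with any $\alpha>6$. For $d=1$ and $b_0=n^{-1/5}$, the speed is then of order $n^{1/5}\ln n$, whereas the oracle has speed $n$.

\section{Intermediate results}

Put $k=nb_0^d$, and use the maximum norm on $\R^d$. For an integer $q\ge1$, the \emph{cells} are the cubes of the grid of mesh $b_0/q$ at distance at most $2b_0$ from $\cX$. A cell $T$ has centre $x_T$ and contains $n_T$ covariates. For $y\in\R^n$, let $\bar y_T$ be the average of the $y_j$ with $X_j\in T$. Put $\bar y(x)=\bar y_T$ if $b_0x\in T$, and $\bar y(x)=0$ if $b_0x$ is in no cell.

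Let $N=\lfloor b_0^{-1/2}\rfloor$. The \emph{blocks} are the cubes of the grid of mesh $Nb_0$ that are contained in $\cX$. An index $i$ is \emph{inner} if $X_i$ lies in a block, at distance more than $2b_0$ from its boundary. The letters $C,c$ denote positive constants that may change from line to line.

\begin{lem}\label{Design}
There are numbers $\omega_q\to0$ such that the following hold for each $q$ as $n\to\infty$.
\begin{itemize}
\item[(i)] Uniformly over cells, $n_T=(1+o(1))kq^{-d}g(x_T)$. Also $n_0/n\to\PP(X\in\cX)$, the largest number of covariates in a block is $o(n)$, and all but $o(n)$ indices of $\cI$ are inner.
\item[(ii)] Uniformly in $i\in\cI$ and $j\ne i$, we have $\beta_{in}\to0$ and
$$
W_{ij}=(1+o(1))\frac{K_0((X_j-X_i)/b_0)}{kg(X_i)}.
$$
Each row and each column of $W$ has at most $Ck$ nonzero entries.
\item[(iii)] Uniformly in $y\in\R^n$ and in points $x_i$ such that $b_0x_i$ and $X_i$ share a cell,
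$$
\sum_{i\in\cI}\big|(Wy)_i-K_0*\bar y(x_i)\big|\le(\omega_q+o(1))\sum_j|y_j|.
$$
\end{itemize}
\end{lem}

The next lemma turns a coarse approximation of $\Delta_i$ into an approximation of the residuals with accuracy $n^{-2}$.

\begin{lem}\label{Change}
Given $\eta,M>0$, there are a compact set $G\subset\R$ and $\delta_0\in(0,1)$ with the following properties.
\begin{itemize}
\item[(i)] The probability that more than $\eta n$ errors fall outside $G$ is at most $e^{-Mn}$.
\item[(ii)] For nonrandom $S\subset\cI$, $(v_i)_{i\in S}$ and $\delta\le\delta_0$, let
$$
\Omega=\{\eps_i\in G\text{ and }|\Delta_i-v_i|\le\delta\text{ for all }i\in S\}.
$$
There is a random vector $\xi\in\R^n$ such that, on $\Omega$,
$$
\max_j|\xi_j-\eps_j|\le\delta,\qquad\max_{i\in S}|\heps_i-(\xi_i-v_i)|\le n^{-2},
$$
and such that $\E_n[F(\xi)\one_\Omega]\le e^{\eta n+o(n)}\E F(\beps)$ for all Borel $F\ge0$. The term $o(n)$ is uniform in all these choices.
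\end{itemize}
\end{lem}

For a Borel function $h:\R\to[0,M]$ and real $u,v$, define
$$
\Gamma(h)=\inf_\nu\Big\{\int h\,d\mu_\nu+\cH(\nu)\Big\},\qquad
D_h(u,v)=\sup_{\lambda\in\R}\Big\{\lambda u-\ln\int e^{\lambda y-h(y-v)}f(y)dy\Big\}.
$$
For $h=0$ the second expression is the Cram\'er transform $D_0(u)$ of $f$. Clearly
\begin{equation}\label{Dbounds}
0\le\Gamma(h)\le M,\qquad 0\le D_0(u)\le D_h(u,v)\le D_0(u)+M.
\end{equation}

\begin{lem}\label{Local}
Assume $(A_6)$, and let $h:\R\to[0,M]$ be Borel.
\begin{itemize}
\item[(i)] If $u(\cdot)$ is a measurable stationary process on $\R^d$ with finitely many real values, then $\E D_h(u(0),K_0*u(0))\ge\Gamma(h)$.
\item[(ii)] For $\eta\in(0,1)$ there is $C_\eta$, depending only on $\eta$, $M$ and $f$, such that for all real $u,v,v'$,
$$
D_h(u,v)\ge(1-\eta)D_h(u,v')-\eta-C_\eta|v-v'|.
$$
\end{itemize}
\end{lem}

\begin{lem}\label{Upper}
Assume $(A_6)$ and fix $M$. Uniformly over functions $h:\R\to[0,M]$ with Lipschitz constant at most $Mn$,
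$$
\ln\E_n\exp\Big(-\sum_{i\in\cI}h(\heps_i)\Big)\le-n_0\Gamma(h)+o(n).
$$
\end{lem}

\begin{lem}\label{Lower}
Assume $(A_6)$. If $\nu$ is a field and $\mathcal A$ is a weakly open set containing $\mu_\nu$, then
$$
\liminf_n n_0^{-1}\ln\PP_n(\hf\in\mathcal A)\ge-\cH(\nu).
$$
\end{lem}

\begin{lem}\label{Mono}
The function $J_0$ is convex, nondecreasing and continuous on $[0,2)$, and
\begin{equation}\label{support}
J_0(2s)\ge J_0(2s_0(t))+t\,(s-s_0(t)),\qquad 0\le s<1,\ t>0.
\end{equation}
Under $(A_6)$, we have $J\le J_0$ and
$$
0\le J(r')-J(r)\le J_0(r')-J_0(r),\qquad 0<r<r'<2.
$$
\end{lem}

\noindent These six lemmas are proved in the appendix.

\section{Proofs of the main results}

Write $L_n(h)=n_0^{-1}\sum_{i\in\cI}h(\heps_i)$. We denote the binary entropy by $\ent$, so that for $p\le1/2$ a set of size $n$ has at most $e^{n\ent(p)}$ subsets of size at most $pn$.

\subsection*{Proof of Proposition \ref{LDP}}

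The lower bound follows from Lemma \ref{Lower} and the definition of $I$.

For bounded Lipschitz $h$ we have $\int h\hf=L_n(h)+O(b_1)$. Lemma \ref{Upper}, Markov's inequality and a finite covering therefore give the upper bound on compact sets, with rate
$$
\sup_h\Big\{\Gamma(h)-\int h\,d\mu\Big\}.
$$
The supremum is over nonnegative bounded Lipschitz functions. The sign restriction is immaterial, since constants cancel. The pairs $(\mu_\nu,\cH(\nu))$ form a convex set, and bounded Lipschitz functions generate the weak topology on probability measures. By the Fenchel--Moreau theorem, the supremum equals $I(\mu)$. In particular $I$ is convex.

Lemma \ref{Design}(ii) gives $\int|e|\hf(e)de\le C+Cn^{-1}\sum_j|\eps_j|$. Hence the laws of $\hf$ are exponentially tight under $(A_6)$. This extends the upper bound to closed sets and shows that the level sets of $I$ are compact (Dembo and Zeitouni, 1998, Lemma 1.2.18). \eop

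\subsection*{Proof of Proposition \ref{Lone}}

Finiteness of $J$ follows from Lemma \ref{Mono}. For positivity, take fields with $\cH(\nu)\to0$. Then $\E D_0(u(0))\le\cH(\nu)\to0$. Since $D_0$ is convex and vanishes only at $0$, both $\E|u(0)|$ and $\E|v(0)|$ tend to $0$. Pinsker's inequality and continuity of translation in $L_1$ give
$$
\|\mu_\nu-f\|_1\le\E\|\nu_0-f\|_1+\E\|f(\cdot+v(0))-f\|_1\to0.
$$
Thus $J(r)>0$.

The set of measures $\mu$ for which the total variation norm of $\mu-f$ exceeds $r$ is weakly open. Lemma \ref{Lower} therefore gives the lower bound on the probability.

For the upper bound, fix $0<\eta<r/10$ and put $a_0=r/2-5\eta$, $a_1=a_0+\eta$. Choose $R$ with $\int_{|e|>R}f\le\eta$. For Borel $A\subset[-R,R]$, let
$$
h_A(z)=\int_A b_1^{-1}K_1\big((z-e)/b_1\big)de.
$$
Then $\int_A\hf=L_n(h_A)$, and $\int h_Af-\int_Af\to0$ uniformly in $A$. The functions $h_A$ take values in $[0,1]$, are $C/b_1$-Lipschitz, and have a common bounded support. Their family thus contains an $\eta$-net for the uniform norm of size $e^{C/b_1}=e^{o(n)}$.

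Take $A=\{f>\hf\}\cap[-R,R]$. For large $n$, the event $\|\hf-f\|_1>r$ implies
\begin{equation}\label{net}
\int hf-L_n(h)\ge a_1
\end{equation}
for some $h$ in the net.

Fix such an $h$ and put $J_*=J(2a_0)$. The points $(a,y)=(\int h(f-\mu_\nu),\cH(\nu))$ form a convex set that avoids the open quadrant $\{a>a_0,\ y<J_*\}$. By separation, there are $\theta_1,\theta_2\ge0$, not both zero, such that $\theta_1(a-a_0)\le\theta_2(y-J_*)$ on this set. Put $t=\min(\theta_1/\theta_2,J_*/\eta)$. Then on the same set
$$
y\ge J_*+t(a-a_1).
$$
This is immediate if $t=\theta_1/\theta_2$ or if $a>a_0$. In the remaining case, the right side is nonpositive. Consequently
$$
\Gamma(th)\ge J_*+t\Big(\int hf-a_1\Big).
$$
Apply Lemma \ref{Upper} to $th$, with $M=J_*/\eta$. By Markov's inequality, (\ref{net}) has probability at most $\exp(-n_0J_*+o(n))$, uniformly in $h$. Sum over the net and let $\eta\to0$. The result follows because $J$ is continuous by Lemma \ref{Mono}. \eop

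\subsection*{Proof of Proposition \ref{Gauss}}

Given a field, let $\pi_x=\nu_x(\cdot+v(x))$, whose mean is $w(x)=u(x)-v(x)$. Then $\E\pi_0=\mu_\nu$ and $\E w(0)=0$. Also $\E u(0)^2\le2\cH(\nu)$, and a direct calculation gives
$$
H(\nu_0|\phi)=H(\pi_0|\phi)+\tfrac12\big(u(0)^2-w(0)^2\big).
$$
The spectral representation of $u$ shows that $\E w(0)^2\le\rho^2\E u(0)^2$. Therefore
\begin{equation}\label{Phi}
\cH(\nu)\ge\E\Phi(\pi_0),\qquad\text{where }\ \Phi(\pi)=H(\pi|\phi)-\frac\kappa2\Big(\int z\,\pi(dz)\Big)^2,
\end{equation}
with $\Phi(\pi)=\infty$ when $H(\pi|\phi)=\infty$.

There is a converse when $\kappa>0$. Choose $\omega$ with $|1-\widehat K_0(\omega)|=\rho$. Let $(\pi_x)$ be a stationary family with $\E H(\pi_0|\phi)<\infty$, whose mean $w(x)$ is a random linear combination of $\cos(\omega\cdot x)$ and $\sin(\omega\cdot x)$. We call this a \emph{wave}. Set
$$
u=\frac w{1-\widehat K_0(\omega)},\qquad v=\widehat K_0(\omega)u=K_0*u,\qquad\nu_x=\pi_x(\cdot-v(x)).
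$$
This is a field with $\mu_\nu=\E\pi_0$, and it gives equality in (\ref{Phi}).

(i) Since $H(\pi|\phi)$ is at least half the squared mean of $\pi$, we have $\Phi\ge(1-\kappa)H(\cdot|\phi)$. By convexity, $\cH(\nu)\ge(1-\kappa)H(\mu_\nu|\phi)$. Each $\mu_\nu$ is centered. Relative entropy is lower semicontinuous, and the mean is weakly continuous on the level sets of $H(\cdot|\phi)$. This proves the first assertion and the lower bound. The upper bound is given by the constant field $\nu_x\equiv\mu$.

(ii) The facts just used also show that $\Phi$ is nonnegative and lower semicontinuous. If $\mu_{\nu^j}\to\mu$, the random measures $\pi_0^j$ are tight, and any limit in law has mean measure $\mu$. Thus (\ref{Phi}) implies
\begin{equation}\label{Phi2}
I(\mu)\ge\inf\{\E\Phi(\pi):\ \pi\text{ a random probability measure},\ \E\pi=\mu\}.
\end{equation}
For such a $\pi$, with mean $w$,
\begin{equation}\label{Phi3}
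\E\Phi(\pi)=H(\mu|\phi)+\E H(\pi|\mu)-\frac\kappa2\E w^2.
\end{equation}
The assumed bound on the Laplace transform gives $H(\pi|\mu)\ge\kappa w^2/2$, and hence $I(\mu)=H(\mu|\phi)$.

Now let the variance of $\mu$ exceed $1/\kappa$. Truncating and centering the identity function, we find a bounded $\chi$ with $\int\chi\,d\mu=0$ and $\kappa(\int z\chi\,d\mu)^2>\int\chi^2d\mu$. Let $U$ be uniform on $[0,2\pi]$, and consider the wave
$$
\pi_x=\big(1+\eta\chi\cos(\omega\cdot x+U)\big)\mu.
$$
By (\ref{Phi3}), its cost is
$$
H(\mu|\phi)+\frac{\eta^2}4\Big[\int\chi^2d\mu-\kappa\Big(\int z\chi\,d\mu\Big)^2\Big]+O(\eta^3).
$$
This is less than $H(\mu|\phi)$ for small $\eta>0$.

(iii) The first branch follows from (i) and (ii). Let $\kappa\tau^2>1$. If $\pi$ has mean $w$ and variance $\sigma^2$, then
$$
2\Phi(\pi)\ge(1-\kappa)w^2+\sigma^2-1-\ln\sigma^2\ge(1-\kappa)(w^2+\sigma^2)+\ln\kappa,
$$
with equality for $\pi=N(w,1/\kappa)$. Together with (\ref{Phi2}), this gives the lower bound. It is attained by the wave $\pi_x=N(w(x),1/\kappa)$, where
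$$
w(x)=(\tau^2-1/\kappa)^{1/2}\big(Z_1\cos(\omega\cdot x)+Z_2\sin(\omega\cdot x)\big)
$$
and $Z_1,Z_2$ are independent standard normal variables. \eop

\subsection*{Proof of Proposition \ref{Oracle}}

The first assertion is contained in Lemma \ref{Mono}.

(i) There is a smooth compactly supported $\zeta$ with
$$
\int\zeta f=\int y\zeta f=0,\qquad\int\zeta'f\ne0.
$$
Otherwise $f'=(c_0+c_1y)f$ in the sense of distributions, and $f$ would be Gaussian. The function $y$ is orthogonal to $1$ and $\zeta$ in $L_2(f)$, so it is not in their span. Hence there is a bounded $\chi$ with
$$
\int\chi f=\int\chi\zeta f=0,\qquad\int y\chi f=1.
$$

Fix $r$, and let $(a,p)$ attain $J_0(r)$. Then $0<a<p<1$, because the function being minimized has derivative $+\infty$ at $p=1$. Rescale $\zeta$ so that $0\le a+\zeta\le1$. For each small $\theta$, Lyapunov's convexity theorem gives a Borel set $A$ such that
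$$
\int_A\psi=\int(a+\zeta)\psi\qquad\text{for }\psi=f,\ yf,\ \chi f,\ f(\cdot-\theta).
$$
Put
$$
\pi=\Big(\frac pa\one_A+\frac{1-p}{1-a}\one_{A^c}+\theta\chi\Big)f.
$$
This is a density with mean $\theta$ and $\pi(A)=p$. Since $\chi f$ has integral zero on both $A$ and $A^c$, we have $H(\pi|f)=J_0(r)+O(\theta^2)$.

The constant field $\nu_x\equiv\pi$ has $v=\theta$, so
$$
\|\mu_\nu-f\|_1=\|\pi-f(\cdot-\theta)\|_1\ge2\Big(p-a-\int\zeta(y+\theta)f(y)dy\Big)
=r-2\theta\int\zeta'f+O(\theta^2).
$$
For small $\theta$ of the appropriate sign, this exceeds $r(1+c|\theta|)$. Mixing with the trivial field gives
$$
J(r)\le\frac{J_0(r)+O(\theta^2)}{1+c|\theta|}<J_0(r).
$$

(ii) The function $J$ is unchanged when the errors are rescaled, so we take $f=\phi$ from now on. If $\kappa=0$ and $\|\mu_\nu-\phi\|_1>r$, then (\ref{Phi}) and the data processing inequality give $\cH(\nu)\ge H(\mu_\nu|\phi)\ge J_0(r)$.

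(iii) Let $t=\ln(1/\kappa)$. For a Borel set $A$, let $p_A=e^{t\one_A}\phi/Z_A$ be a probability density, with mean $w_A$. The exponential tilt of $p_A$ with parameter $\lambda$ is bounded by $e^t\phi(\cdot-\lambda)$, so its variance is at most $e^t=1/\kappa$. Integrating this bound twice gives $\ln\int e^{\lambda(z-w_A)}p_A\le\lambda^2/(2\kappa)$. In the notation of (\ref{Phi}), it follows that
$$
\E H(\pi_0|p_A)\ge\frac\kappa2\E(w(0)-w_A)^2\ge\frac\kappa2\E w(0)^2,
$$
where we used $\E w(0)=0$. Since $H(\pi_0|\phi)=H(\pi_0|p_A)+t\pi_0(A)-\ln Z_A$, we obtain
$$
\cH(\nu)\ge t\mu_\nu(A)-\ln Z_A=t\big(\mu_\nu(A)-\phi(A)\big)+H(p_A|\phi)-ts,
$$
where $s=p_A(A)-\phi(A)\in[0,1)$. Now $H(p_A|\phi)\ge J_0(2s)$. Choosing $A=\{\mu_\nu>\phi\}$ and using (\ref{support}), we get
$$
\cH(\nu)\ge J_0(2s_0(t))+t\big(\tfrac12\|\mu_\nu-\phi\|_1-s_0(t)\big).
$$
Hence $J(2s_0(t))=J_0(2s_0(t))$, that is, $r_c\ge2s_0(t)$.

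It remains to show that $r_c<2$. For large $M$ put $\gamma=\int_M^\infty\phi$. Let $\pi_x$ be the mixture of $\phi$ conditioned on $(M,\infty)$ and of $\phi$ conditioned on $(-\infty,-M)$ that has mean $M\cos(\omega\cdot x+U)$. This wave satisfies
$$
\cH(\nu)\le\ln(1/\gamma)-\kappa M^2/4,\qquad\|\mu_\nu-\phi\|_1=2(1-2\gamma).
$$
For $r=2(1-3\gamma)$, the definition of $J_0$ gives
$$
J_0(r)\ge(1-3\gamma)\ln\frac1{3\gamma}-\ln2\ge\ln(1/\gamma)-C.
$$
Thus $J(r)<J_0(r)$ when $M$ is large. \eop

\subsection*{Proof of Proposition \ref{Heavy}}

Since $g$ is bounded above and away from zero on $\cX$, the function $V$ is positive and continuous on $(0,1)$. Note also that $W_{ij}\ge0$ under $(A_7)$.

\medskip\noindent\emph{Lower bound.} Fix $p\in(r/2,1)$ and $\eta>0$ with $p-2\eta>r/2$. Approximate a nearly optimal set for $V(p)$ in measure by cubes of the grid of mesh $b_0$ contained in $\cX$. By Lemma \ref{Design}(i), for large $n$ we obtain $N_1\le(V(p)+\eta)b_0^{-d}$ cubes holding at least $(p-\eta)n_0$ covariates.

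Take $q$ large and odd. Remove from each cube its central cell and its outer layer of cells. At least $(p-2\eta)n_0$ covariates remain. If $X_i$ is one of them and $X_j$ is in the central cell of the same cube, then $W_{ij}\ge c/k$.

One of the probabilities $\PP(\pm\eps_1>k\ln k)$ equals $k^{-\alpha+o(1)}$. We treat the plus sign, the other case being symmetric. Consider the following events:
\begin{itemize}
\item every central cell contains an error larger than $k\ln k$;
\item the negative parts of the errors in the central cells sum to at most $2n\E|\eps_1|$;
\item the absolute values of all other errors sum to at most $2n\E|\eps_1|$.
\end{itemize}
The first has probability $k^{(1-\alpha+o(1))N_1}$, and the others have probability at least $1/2$. The first two are increasing in $\beps$, hence positively correlated by Harris' inequality. The third is independent of them.

On the intersection, every remaining index satisfies
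$$
\heps_i\le|\eps_i|+(W\beps^-)_i-c\ln k+o(1).
$$
The first two terms have sum $O(n)$ over these indices. So all but $o(n)$ of these residuals lie below $-\sqrt{\ln k}$, and $\|\hf-f\|_1\ge2(p-2\eta)-o(1)>r$. Let $\eta\to0$ and $p\downarrow r/2$.

\medskip\noindent\emph{Upper bound.} Fix $p\in(0,r/2)$ and a small $\theta>0$. Put
$$
\mathcal O=\{j:|\eps_j|>k^{1-\theta}\},\qquad N_2=\lceil(1-\theta)V(p)b_0^{-d}\rceil.
$$
A union bound over sets of $N_2$ indices gives
$$
\PP_n(|\mathcal O|\ge N_2)\le\exp\big\{-\big(\alpha(1-\theta)-1+o(1)\big)N_2\ln k\big\}.
$$
As $\theta\to0$ and $p\uparrow r/2$, this is the required bound. Call an event \emph{negligible} if its probability is at most $C\exp(-cb_0^{-d}k^\theta)$. It suffices to show that $\{|\mathcal O|<N_2,\ \|\hf-f\|_1>r\}$ is negligible.

Call $i\in\cI$ \emph{covered} if $\|X_i-X_j\|\le b_0/2$ for some $j\in\mathcal O$. If $|\mathcal O|<N_2$, the covered covariates lie in cells of total volume at most $(1+2/q)^d(1-\theta)V(p)$. For large $q$ this is less than $V(p)$. By Lemma \ref{Design}(i), at most $pn_0+o(n)$ indices are covered. For the others, $(W\beps)_i=(W\beps')_i$, where $\eps_j'=\eps_j\one(j\notin\mathcal O)$.

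We claim that $\{\sum_i|(W\beps')_i|>an\}$ is negligible for every $a>0$. Split $\eps'_j$ according to whether $|\eps_j|\le R$ or not, with $R$ large and fixed. The contribution of the first parts has expectation at most
$$
Cn\big(\E[|\eps_1|\one(|\eps_1|>R)]+Rk^{-1/2}\big),
$$
and changes by at most $CR$ when one error is changed. By the bounded differences inequality, it exceeds $an/2$ with probability at most $e^{-cn}$. The second parts contribute at most $C\sum_jZ_j$, where $Z_j=|\eps_j|\one(R<|\eps_j|\le k^{1-\theta})$. We have $\E\exp(k^{\theta-1}Z_j)\le\exp(2k^{\theta-1}\E Z_j)$, and $\E Z_j$ is small for large $R$. So this contribution exceeds $an/2$ with probability at most $\exp(-cnk^{\theta-1})$. As $nk^{\theta-1}=b_0^{-d}k^\theta$, the claim follows.

Take a small $\eta>0$, and let $G$ and $\delta=\delta_0$ be given by Lemma \ref{Change} with $M=1$. Let $S$ be the set of uncovered indices with $\eps_i\in G$ and $|\Delta_i|\le\delta$. Outside a negligible event, $S$ omits at most $2\eta n$ uncovered indices. Since $N_2\ln n=o(n)$, there are then at most $e^{n\ent(2\eta)+o(n)}$ possibilities for $S$.

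For each of them apply Lemma \ref{Change} with $v_i=0$. If $f_S(\xi)$ is the kernel estimator built from $(\xi_i)_{i\in S}$, then
$$
\|\hf-f\|_1\le2(1-|S|/n_0)+\|f_S(\xi)-f\|_1+o(1).
$$
For small $\eta$, the event $\|\hf-f\|_1>r$ thus forces $\|f_S(\xi)-f\|_1>(r-2p)/2$.

For an i.i.d.\ sample, the expected $L_1$ error of the kernel estimator tends to zero whenever $b_1\to0$ and $|S|b_1\to\infty$ (Devroye, 1983). By bounded differences,
$$
\PP\big(\|f_S(\beps)-f\|_1>(r-2p)/2\big)\le e^{-cn},
$$
with $c$ independent of $\eta$. Lemma \ref{Change} and a union bound give a total probability of at most $\exp\{n(\eta+\ent(2\eta)-c)+o(n)\}$. This is negligible for small $\eta$. \eop

\section*{Appendix: Proofs of the intermediate results}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Proof of Lemma \ref{Design}}

For fixed $q$ there are $O(b_0^{-d})=O(n)$ cells, and $\E n_T=(1+o(1))kq^{-d}g(x_T)$. By Bernstein's inequality, a fixed relative deviation of $n_T$ has probability at most $2e^{-ck}$. Since $k/\ln n\to\infty$, the Borel--Cantelli lemma proves the first assertion of (i). The others follow from it, from the law of large numbers, and from the fact that the boundary of $\cX$ is null.

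By (i), a cube of side $O(b_0)$ centred near $\cX$ holds at most $Ck$ of the covariates lying in cells. Grouping the covariates by cells shows that $k^{-1}\sum_{j\ne i}K_0((X_j-X_i)/b_0)$ differs from $g(X_i)$ by at most $C\varpi(2/q)+o(1)$, where $\varpi$ is the modulus of continuity of $K_0$. As $q$ is arbitrary, this proves the formula for $W_{ij}$. The absolute row and column sums of $W$ are therefore bounded, and uniform continuity of $m$ gives $\beta_{in}\to0$.

For (iii), write $K_0*\bar y(x_i)=\sum_j\widetilde W_{ij}y_j$, where
$$
\widetilde W_{ij}=n_T^{-1}\int_{T/b_0}K_0(x_i-z)dz\qquad\text{for }X_j\in T.
$$
For $j\ne i$, parts (i) and (ii) give $|W_{ij}-\widetilde W_{ij}|\le(C\varpi(2/q)+o(1))/k$. Both entries vanish if $\|X_i-X_j\|>3b_0$, and $|\widetilde W_{ii}|\le C/k$. Summing over $i$ proves (iii) with $\omega_q=C\varpi(2/q)$. \eop

\subsection*{Proof of Lemma \ref{Change}}

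By inner regularity, there is a compact set $G$ of continuity points of $f$, with $f>0$ on $G$, such that $2\PP(\eps_1\notin G)^\eta\le e^{-M}$. A union bound gives (i). By compactness, there is $\delta_0\in(0,1)$ such that
\begin{equation}\label{ratio}
f(y)\le e^\eta f(y')\qquad\text{whenever }y\in G,\ |y-y'|\le\delta_0.
\end{equation}

Let $W_S$ be obtained from $W$ by setting the rows outside $S$ to zero, and let $\lambda_1,\ldots,\lambda_n$ be its complex eigenvalues. The diagonal of $W_S$ vanishes. Together with Schur's inequality and Lemma \ref{Design}(ii), this gives
$$
\sum_j\lambda_j=0,\qquad\sum_j|\lambda_j|^2\le\sum_{i,j}W_{ij}^2\le Cn/k.
$$
Choose $t\in[1-n^{-2},1]$ at distance at least $n^{-3}/4$ from the real parts of all $1/\lambda_j$ with $\lambda_j\ne0$. This is possible because the excluded intervals have total length at most $n^{-2}/2$. Then $|1-t\lambda_j|\ge n^{-3}/8$ for all $j$.

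If $|1-z|\ge n^{-3}/8$, then $\ln|1-z|\ge-\operatorname{Re}z-C|z|^2\ln n$, as one sees by treating $|z|\le1/2$ and $|z|>1/2$ separately. Hence
\begin{equation}\label{det}
\ln|\det(\mathrm{Id}-tW_S)|\ge-C\frac{n\ln n}k,
\end{equation}
and the right side is $o(n)$ by $(A_5)$.

Define $\xi_i=\eps_i-t(\Delta_i-v_i)$ for $i\in S$, and $\xi_j=\eps_j$ otherwise. For $i\in S$,
$$
\xi_i-v_i-\heps_i=(1-t)(\Delta_i-v_i),
$$
so both approximations hold on $\Omega$. The map $\beps\mapsto\xi$ is affine with linear part $\mathrm{Id}-tW_S$. By (\ref{ratio}) and a change of variables,
$$
\E_n[F(\xi)\one_\Omega]\le e^{\eta n}\int_{\R^n}F(\xi(y))\prod_jf(\xi_j(y))\,dy
=\frac{e^{\eta n}\,\E F(\beps)}{|\det(\mathrm{Id}-tW_S)|}.
$$
Now use (\ref{det}). \eop

\subsection*{Proof of Lemma \ref{Local}}

Since the error law has no atoms, $D_0(u)<\infty$ implies that $\PP(\eps_1>u)$ and $\PP(\eps_1<u)$ are both positive.

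(i) We may assume that $D_0(u(0))<\infty$ almost surely. Fix real $u,v$ with $D_0(u)<\infty$, and define $D_h^R(u,v)$ like $D_h(u,v)$, with the integral restricted to $[-R,R]$. For large $R$, the function of $\lambda$ being maximized is strictly concave and tends to $-\infty$ in both directions. At its maximizer, the density $\pi$ proportional to $e^{\lambda y-h(y-v)}f(y)\one(|y|\le R)$ has mean $u$ and satisfies
$$
\int h(y-v)\pi(y)dy+H(\pi|f)=D_h^R(u,v).
$$
As $R$ increases, $D_h^R(u,v)$ decreases to some $D\ge D_h(u,v)$. The sets of $\lambda$ at which the truncated function is at least $D$ are nested, nonempty and compact. Monotone convergence at a common point shows that $D=D_h(u,v)$.

Given $\eta>0$, let $\pi_{u,v}$ be the density obtained from the least integer $R$ with $D_h^R(u,v)\le D_h(u,v)+\eta$. Then $\nu_x=\pi_{u(x),K_0*u(x)}$ is a field with mean process $u(\cdot)$. Therefore $\Gamma(h)\le\E D_h(u(0),K_0*u(0))+\eta$.

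(ii) If $D_0(u)>M/\eta$, the assertion follows from (\ref{Dbounds}). Otherwise $u$ belongs to $\mathcal U=\{D_0\le M/\eta\}$, which is compact under $(A_6)$. By the opening remark, there is $c>0$ such that $\PP(\eps_1>u+c)\ge c$ and $\PP(\eps_1<u-c)\ge c$ on $\mathcal U$.

The supremum defining $D_h(u,v)$ may be restricted to those $\lambda$ for which $\ln\E e^{\lambda(\eps_1-u)}\le M$, since the others give negative values. The set of such pairs $(\lambda,u)$, with $u\in\mathcal U$, is bounded by the preceding tail estimates and closed by Fatou's lemma. Hence all these $\lambda$ lie in one compact interval on which $\E e^{\lambda\eps_1}$ is finite.

On this interval the tilted densities $f_\lambda\propto e^{\lambda y}f$ form a compact subset of $L_1$, by dominated convergence. Consequently there is $\delta>0$, independent of $h$, such that for $|v-v'|\le\delta$,
$$
|D_h(u,v)-D_h(u,v')|\le e^M\sup_\lambda\|f_\lambda(\cdot+v)-f_\lambda(\cdot+v')\|_1\le\eta.
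$$
The left side never exceeds $M$, so we can take $C_\eta=M/\delta$. \eop

\subsection*{Proof of Lemma \ref{Upper}}

Fix $\eta\in(0,1/4)$. Choose $L$ with $\PP(\sum_j|\eps_j|>Ln)\le e^{-Mn}$. Take $G,\delta_0$ from Lemma \ref{Change} and $C_\eta$ from Lemma \ref{Local}. Then choose $0<\delta\le\delta_0$ with $C_\eta\delta\le\eta$, and finally $q$ with $\omega_qL\le\eta\delta/2$.

Since $h\ge0$ and $\Gamma(h)\le M$, events of probability $2e^{-Mn}$ can be discarded. We therefore assume that $\sum_j|\eps_j|\le Ln$ and that at most $\eta n$ errors lie outside $G$.

\medskip\noindent\emph{Coarse graining.} Round each cell average $\bar\eps_T$ towards zero to a multiple $u_T$ of $1/n$. Then $\sum_Tn_T|u_T|\le Ln$. There are $\exp(O(b_0^{-d}\ln n))=e^{o(n)}$ possible arrays $u=(u_T)$.

Regard $u$ as the step function equal to $u_T$ on $T/b_0$ and to zero elsewhere. Put $v_T=K_0*u(x_T/b_0)$, and $v_i=v_T$ for $X_i\in T$. By Lemma \ref{Design}, for large $n$,
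$$
\sum_{i\in\cI}|\Delta_i-v_i|\le\eta\delta n.
$$
So $S=\{i\in\cI:\eps_i\in G,\ |\Delta_i-v_i|\le\delta\}$ omits at most $2\eta n$ indices of $\cI$. There are at most $e^{n\ent(2\eta)+o(n)}$ possible pairs $(u,S)$.

\medskip\noindent\emph{Reduction to independent variables.} Fix a pair, and take $\xi$ from Lemma \ref{Change}. On the event that this pair occurs, $|\bar\xi_T-u_T|\le2\delta$ for every cell, and
$$
\sum_{i\in\cI}h(\heps_i)\ge\sum_{i\in\cI}h(\xi_i-v_i)-2M\eta n-M.
$$
The contribution of the pair to the expectation is therefore at most
\begin{equation}\label{product}
e^{(2M+1)\eta n+o(n)}\prod_T\E_n\Big[\exp\Big(-\sum_{X_i\in T}h(\eps_i-v_T)\Big)\one\big(|\bar\eps_T-u_T|\le2\delta\big)\Big].
\end{equation}
Here and below, products and sums are over the cells contained in blocks. The omitted factors are at most one.

Apply Chernoff's bound to the density proportional to $e^{-h(y-v_T)}f(y)$. The factor for $T$ is at most $\exp(-n_TD_h(u_T',v_T))$, where $u_T'$ minimizes $D_h(\cdot,v_T)$ on $[u_T-2\delta,u_T+2\delta]$. Put $u'_T=u_T$ for the cells outside blocks, and regard $u'$ as a step function.

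\medskip\noindent\emph{Comparison with fields.} Write $\av_A$ for the Lebesgue average over $A/b_0$. Choose $x_T'\in T/b_0$ such that
$$
D_h\big(u_T',K_0*u'(x_T')\big)\ge\av_TD_h(u',K_0*u').
$$
Apply Lemma \ref{Design}(iii) to the vector equal to $u_T$ on each cell, once with the points $x_T/b_0$ and once with the points $x_T'$. Since $|u-u'|\le2\delta$, we get
$$
\sum_Tn_T|v_T-K_0*u'(x_T')|\le C\delta n,
$$
where $C$ depends only on $K_0$. Lemma \ref{Local}(ii) now yields
\begin{equation}\label{cells}
\sum_Tn_TD_h(u_T',v_T)\ge(1-\eta)\sum_Tn_T\av_TD_h(u',K_0*u')-C\eta n.
\end{equation}

For a block $B$, extend the restriction of $u'$ to $B/b_0$ periodically, and shift it by a uniform random vector in a period. This gives a stationary process with finitely many values. Within $B/b_0$, periodization changes $K_0*u'$ only on a boundary layer of relative volume at most $d/N$. By Lemma \ref{Local}(i) and (\ref{Dbounds}),
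$$
\av_BD_h(u',K_0*u')\ge\Gamma(h)-Md/N.
$$
Within a block the numbers $n_T$ agree up to a factor $1+o(1)$, and the blocks together hold $n_0-o(n)$ covariates. As $D_h\ge0$, the right side of (\ref{cells}) is at least $n_0\Gamma(h)-C\eta n-o(n)$.

Insert this in (\ref{product}) and sum over $(u,S)$. The logarithm of the expectation is at most
$$
-n_0\Gamma(h)+\big(C\eta+\ent(2\eta)\big)n+o(n),
$$
uniformly in $h$, with $C$ depending only on $M$ and $K_0$. Let $\eta\to0$. \eop

\subsection*{Proof of Lemma \ref{Lower}}

Attach to the blocks independent copies $\nu^B$ of $\nu$, with associated processes $u^B,v^B$. Given these copies, draw the errors independently: from $\nu^B_{X_j/b_0}$ if $X_j\in B$, and from $f$ if $X_j$ is in no block. Let $\mathbb Q_n$ be the resulting law of $\beps$. By convexity and stationarity,
$$
H(\mathbb Q_n|\PP_n)\le n_0\cH(\nu).
$$
Expectations below refer to this construction.

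The process $u$ is continuous in $L_1$. Indeed, by stationarity and dominated convergence,
$$
\E|u(z)-u(0)|=\E\int_{[0,1]^d}|u(x+z)-u(x)|dx\to0\qquad\text{as }z\to0.
$$
For $X_j\in B$, the variables $\eps_j-u^B(X_j/b_0)$ are conditionally independent and centered, and they have a common integrable unconditional law. By truncation, their cell averages tend to zero in $L_1$, uniformly over cells. Thus, for $b_0x\in B$,
$$
\E|\bar\eps(x)-u^B(x)|\le\sup_{\|z\|\le1/q}\E|u(z)-u(0)|+o(1).
$$
For an inner index with $X_i\in B$, put $z_i=\eps_i-v^B(X_i/b_0)$. Apply Lemma \ref{Design}(ii) and (iii), and let $q\to\infty$ after $n$. We obtain
$$
\frac1n\sum_{i\ \mathrm{inner}}\E|\heps_i-z_i|\to0.
$$

Every $z_i$ has law $\mu_\nu$. Different blocks are independent, and each holds $o(n)$ indices. By Chebyshev's inequality, the empirical law of the $z_i$ converges weakly to $\mu_\nu$ in probability. The same is then true of $\hf$, so $\mathbb Q_n(\hf\in\mathcal A)\to1$. The conclusion follows from the entropy inequality
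$$
\mathbb Q_n(E)\ln\frac1{\PP_n(E)}\le H(\mathbb Q_n|\PP_n)+\ln2,
$$
applied to $E=\{\hf\in\mathcal A\}$. \eop

\subsection*{Proof of Lemma \ref{Mono}}

The function $J_0$ is the sharp form of Pinsker's inequality, and its parametrization is known (Fedotov, Harremo\"es and Tops\o e, 2003). We derive it in a form that also applies to $J$.

For $t>0$, let $\varphi_t(l)=l\ln l-t(1-l)_+$ on $[0,\infty)$. Since $l_+-l_-=\ln(l_+/l_-)=t$, this function has a common tangent at $l_-<1$ and $l_+>1$. Its convex envelope is thus affine on $[l_-,l_+]$ and equals $\varphi_t$ elsewhere.

For $l\in(l_-,l_+)$, let $Z_t(l)$ be the random variable with values $l_\pm$ and mean $l$. For all other $l$, and for $t=0$, let $Z_t(l)=l$. By Jensen's inequality,
\begin{equation}\label{envelope}
\E\varphi_t(Z_t(l))\le\E\varphi_t(Z)\qquad\text{for every }Z\ge0\text{ with mean }l.
\end{equation}
Take $l=1$, and let $Z$ have the values $p/a$ and $(1-p)/(1-a)$ with probabilities $a$ and $1-a$. The variable $Z_t(1)$ is itself of this form, with $p-a=s_0(t)$. This proves (\ref{support}). The function $s_0$ is continuous, with limits $0$ and $1$ at $0$ and $\infty$. So $J_0$ has a supporting line at every point, and it is convex. As $J_0\ge0=J_0(0)$, it is also nondecreasing and continuous.

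\medskip\noindent\emph{Splitting the likelihood ratio.} Given a field $\nu$, let $l=\mu_\nu/f$ on $\{f>0\}$. With integrals taken over this set, define
$$
s(t)=\int\E\big(1-Z_t(l)\big)_+f,\qquad
c(t)=\int\big(\E[Z_t(l)\ln Z_t(l)]-l\ln l\big)f.
$$
The function $s$ is continuous, $2s(0)=\|\mu_\nu-f\|_1$, and $c(0)=0$. The map $l\mapsto\E(1-Z_t(l))_+$ is convex and nonincreasing, and $\int lf\le1$. Hence $s(t)\ge s_0(t)$, and in particular $s(t)\to1$.

For $t<t'$, applying (\ref{envelope}) at both parameters gives
$$
t\big(s(t')-s(t)\big)\le c(t')-c(t)\le t'\big(s(t')-s(t)\big).
$$
Thus $s$ is nondecreasing. If $s(t')<1$, then convexity of $J_0$, (\ref{support}) and $s(t)\ge s_0(t)$ give
$$
J_0(2s(t'))-J_0(2s(t))\ge t\big(s(t')-s(t)\big).
$$
Summing both inequalities over a partition whose mesh tends to zero, we obtain, whenever $s(t)<1$,
\begin{equation}\label{extra}
c(t)\le J_0(2s(t))-J_0(2s(0)).
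\end{equation}

\medskip\noindent\emph{Realizing the splitting by fields.} For fixed $t>0$, we construct fields $\nu^j$ such that
\begin{equation}\label{realize}
\cH(\nu^j)\to\cH(\nu)+c(t),\qquad\|\mu_{\nu^j}-f\|_1\to2s(t).
\end{equation}
Where $f(z)>0$ and $l_-<l(z)<l_+$, put $\psi_j(z)=l_+/l(z)$ if the fractional part of $jz$ is less than $(l(z)-l_-)/t$, and $\psi_j(z)=l_-/l(z)$ otherwise. Elsewhere put $\psi_j=1$. Then $e^{-t}\le\psi_j\le e^t$.

For any Borel $p:\R\to[0,1]$, the indicator that the fractional part of $jz$ is less than $p(z)$ converges to $p$ in the weak-$*$ topology of $L_\infty$. For simple $p$ this is the Riemann--Lebesgue lemma for periodic functions, and the general case follows by approximation from above and below. Consequently $\psi_j\to1$ weak-$*$, and
$$
\int\mu_\nu\psi_j\ln\psi_j\to c(t),\qquad\int(f-\psi_j\mu_\nu)_+\to s(t).
$$
Define
$$
\nu_x^j(y)=\nu_x(y)\,\psi_j(y-v(x))\big[1+a_j(x)+a_j'(x)\tanh(y-u(x))\big],
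$$
where $a_j(x),a_j'(x)$ solve the linear equations $\int\nu_x^j=1$ and $\int(y-u(x))\nu_x^j=0$. As $j\to\infty$, the matrix of this system tends to a triangular matrix with diagonal entries $1$ and $\int(y-u)\tanh(y-u)\nu_x>0$. The right side tends to zero. So, almost surely, the solution eventually exists and tends to zero. Whenever there is no unique solution with $|a_j|+|a_j'|\le1/2$, put $\nu_x^j=\nu_x$ instead.

Each $\nu^j$ is stationary and has exactly the same $u$, hence the same $v$, as $\nu$. The ratios $\nu_x^j/\nu_x$ are bounded above and away from zero, and $\E\int\nu_0|\ln(\nu_0/f)|<\infty$. Dominated convergence gives $\cH(\nu^j)\to\cH(\nu)+c(t)$ and $\|\mu_{\nu^j}-\psi_j\mu_\nu\|_1\to0$. This proves (\ref{realize}).

\medskip\noindent\emph{Conclusion.} Suppose that $\|\mu_\nu-f\|_1\le r'<r''<2$, and choose $t$ with $2s(t)=r''$. Apply (\ref{extra}) and (\ref{realize}), and let $r''\downarrow r'$. We get
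$$
J(r')\le\cH(\nu)+J_0(r')-J_0(\|\mu_\nu-f\|_1).
$$
The trivial field gives $J\le J_0$. For a field with $r<\|\mu_\nu-f\|_1\le r'$, we get
$$
J(r')\le\cH(\nu)+J_0(r')-J_0(r),
$$
and this also holds when $\|\mu_\nu-f\|_1>r'$, by the definition of $J$. Taking the infimum over $\nu$ yields $J(r')-J(r)\le J_0(r')-J_0(r)$. Finally, $J$ is nondecreasing by definition. \eop

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bercu, B., Gamboa, F. and Rouault, A. (1997). Large deviations for quadratic forms of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 71, 75--90.
\item Bryc, W. and Dembo, A. (1997). Large deviations for quadratic functionals of Gaussian processes. \emph{J. Theoret. Probab.} 10, 307--332.
\item Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer.
\item Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. \emph{Ann. Statist.} 11, 896--904.
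\item Devroye, L., Felber, T., Kohler, M. and Krzy\.zak, A. (2012). $L_1$-consistent estimation of the density of residuals in random design regression models. \emph{Statist. Probab. Lett.} 82, 173--179.
\item Efromovich, S. (2005). Estimation of the density of regression errors. \emph{Ann. Statist.} 33, 2194--2227.
\item Eisele, T. and Ellis, R. S. (1983). Symmetry breaking and random waves for magnetic systems on a circle. \emph{Z. Wahrsch. Verw. Gebiete} 63, 297--348.
\item Fedotov, A. A., Harremo\"es, P. and Tops\o e, F. (2003). Refinements of Pinsker's inequality. \emph{IEEE Trans. Inform. Theory} 49, 1491--1498.
\item Gates, D. J. and Penrose, O. (1969). The van der Waals limit for classical systems. I. A variational principle. \emph{Comm. Math. Phys.} 15, 255--276.
\item Gy\"orfi, L. and Walk, H. (2013). Rate of convergence of the density estimation of regression residual. \emph{Stat. Risk Model.} 30, 55--74.
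\item Lebowitz, J. L. and Penrose, O. (1966). Rigorous treatment of the van der Waals--Maxwell theory of the liquid-vapor transition. \emph{J. Math. Phys.} 7, 98--113.
\item Lei, L. (2006). Large deviations of the kernel density estimator in $L^1(\R^d)$ for reversible Markov processes. \emph{Bernoulli} 12, 65--83.
\item Louani, D. (2000). Large deviations for the $L_1$-distance in kernel density estimation. \emph{J. Statist. Plann. Inference} 90, 177--182.
\item Mokkadem, A., Pelletier, M. and Thiam, B. (2008). Large and moderate deviations principles for kernel estimators of the multivariate regression. \emph{Math. Methods Statist.} 17, 146--172.
\item M\"uller, U. U., Schick, A. and Wefelmeyer, W. (2009). Estimating the error distribution function in nonparametric regression with multivariate covariates. \emph{Statist. Probab. Lett.} 79, 957--964.
\item Samb, R. (2010). Nonparametric kernel estimation of the probability density function of regression errors using estimated residuals. arXiv:1010.0439.
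\item Samb, R. (2012). Auxiliary results for ``Nonparametric kernel estimation of the probability density function of regression errors using estimated residuals''. arXiv:1203.5648.
\end{list}

\end{document}
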